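\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\title{Sum Secure Degrees of Freedom of the Generic $N\times N\times N\times K$ Multiple Access Wiretap Channel with $J$ Known Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\allowdisplaybreaks

\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\D{\mathbf{D}}
\def\E{\mathbf{E}}
\def\F{\mathbf{F}}
\def\G{\mathbf{G}}
\def\H{\mathbf{H}}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\N{\mathbf{N}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}
\def\S{\mathbf{S}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\e{\mathbf{e}}
\def\t{\mathbf{t}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
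\def\zero{\mathbf{0}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}

\begin{document}
\maketitle

\begin{abstract}
We study the two-user multiple access wiretap channel in which both transmitters and the legitimate receiver have $N$ antennas, and there are $J$ non-colluding eavesdroppers with $K<2N$ antennas each. The channel gains are real, generic, known everywhere, and either fixed or i.i.d.~fading. Mukherjee and Ulukus found the sum secure degrees of freedom (s.d.o.f.) for $J=1$. We find it for every finite $J$. For $J\geq 2$, their value remains achievable if and only if $K\leq \frac{N}{2J}$, $K=N$, or $K\geq\frac{4JN}{2J+1}$. The sum s.d.o.f.~is never below $\frac{2N(2N-K)}{4N-K}$, and it equals this bound once $JK(2N-K)\geq 2N^2$. Hence additional eavesdroppers cost at most one quarter of the sum s.d.o.f., and this fraction is attained. The achievable scheme writes the legitimate channel as the value of a polynomial matrix at an auxiliary number. The converse uses a Brascamp--Lieb type inequality for independent inputs.
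\end{abstract}

\section{Introduction}
We study two transmitters that send confidential messages to one receiver in the presence of $J$ eavesdroppers. Each legitimate terminal has $N$ antennas, and each eavesdropper has $K$ antennas, where $1\leq K<2N$. The eavesdroppers do not collude. All channel gains are generic and known, and they may be fixed or fading. For $J=1$, Mukherjee and Ulukus \cite{MU} showed that the sum secure degrees of freedom (s.d.o.f.) of this multiple-input multiple-output (MIMO) channel is
\begin{align}
d_s^{(1)}=\begin{cases}
\min\left(N,\frac23(2N-K)\right), & \mbox{if } K\leq N\\
\min\left(\frac23N,\,2N-K\right), & \mbox{if } K\geq N.
\end{cases}\label{eq:one}
\end{align}
Their precoders null or align the messages at one particular eavesdropper. We ask how far this result can be strengthened when a single code has to be secure against several eavesdroppers, and we answer with a formula for all $N$, $K$ and $J$.

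The formula contains a lower bound that does not depend on $J$, namely,
\begin{align}
d_s\geq \frac{2N(2N-K)}{4N-K}. \label{eq:universal}
\end{align}
This bound is tight for all sufficiently large $J$. To our knowledge, the best earlier lower bound valid for every $J$ is $\frac12(2N-K)$, which is achieved under fading by a scheme that ignores the eavesdroppers' gains \cite{MU2}. The bound \eqref{eq:universal} is strictly larger for all $1\leq K<2N$. The single-eavesdropper value \eqref{eq:one} survives a second eavesdropper only when $K$ is small, when $K$ is close to $2N$, or when $K$ is exactly $N$.

The difficulty in the achievability proof is that the jamming signals must be aligned at the receiver and must also cover the messages at all $J$ eavesdroppers. We choose an auxiliary real number $\theta$ and write each legitimate channel matrix as the value at $\theta$ of a polynomial matrix. The legitimate channel then behaves like a filter with delay operator $\theta$, while every eavesdropper channel is memoryless. A signal of small degree in $\theta$ is spread out at the receiver, but keeps its degree at all eavesdroppers. The alignment problem becomes a rank condition on polynomial matrices, which can be checked for one eavesdropper at a time. Real interference alignment then gives a single-slot scheme, which serves for both fixed and fading gains.

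For the converse, we show that generic eavesdropper channels have a common block triangular form with at most two diagonal blocks. On each block, no choice of independent inputs can hide more than a proportional share of their entropy from the average eavesdropper. We combine this with the secrecy penalty and role of a helper arguments of \cite{XU,MU}.

\emph{Related Work:} The Gaussian multiple access wiretap channel goes back to \cite{TY}. Its sum s.d.o.f.~with one eavesdropper is found in \cite{XU} for single antennas and in \cite{MU} for the present antenna configuration. Eavesdroppers with unknown gains are treated in \cite{HKY,Amir,MU2}. In particular, \cite{MU2} shows that $\frac12(2N-K)$ is optimal against an unknown fading eavesdropper when $K\leq N$. The expression in \eqref{eq:universal} appears in \cite{MU2} as one of two upper bounds for that model when $N\leq K\leq 2N$, without a matching scheme. Compound wiretap channels with one transmitter are studied in \cite{LKPS}. Reference \cite{Khisti} shows that real interference alignment \cite{MGMK} can keep their s.d.o.f.~from decaying with the number of states.

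Our proofs quote two theorems: the entropy inequality of \cite{AJN} and the Diophantine theorem of \cite{KM}. The block triangular form is an instance of the theory of generic quiver representations \cite{Kac,Schofield}, whose connection with \cite{AJN} is developed in \cite{CD}. We prove the case we need directly, using the two complement operations on tight fusion frames from \cite{CFMWZ}. Formulas with infinitely many linear pieces, like ours, are known for the three-user MIMO interference channel \cite{WGJ}. One step of our rank argument follows the idea of dual polynomial bases in \cite{Forney}.

\section{System Model}
At time $t$, the legitimate receiver and eavesdropper $j\in\{1,\ldots,J\}$ observe
\begin{align}
\Y(t)&=\H_1(t)\X_1(t)+\H_2(t)\X_2(t)+\N_0(t)\\
\Z_j(t)&=\G_{1j}(t)\X_1(t)+\G_{2j}(t)\X_2(t)+\N_j(t)
\end{align}
where $\H_i(t)\in\mathbb{R}^{N\times N}$, $\G_{ij}(t)\in\mathbb{R}^{K\times N}$, and the noise vectors are independent and standard Gaussian. We write $\H=[\H_1\ \H_2]$ and $\G_j=[\G_{1j}\ \G_{2j}]$, and we stack the two inputs as $\X$. The same convention is used for other quantities indexed by the transmitter.

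The channel gains are drawn i.i.d.~from a distribution that has a density and bounded support. Fixed gains are drawn once, and fading gains are drawn afresh in each slot. The collection $\Omega(t)$ of all gains in slot $t$ is revealed to all terminals at time $t$. The inputs satisfy $E\|\X_i(t)\|^2\leq P$. Logarithms are to base $2$.

Transmitter $i$ has a uniform message $W_i$ of rate $R_i$ and private randomness. These are independent across the transmitters and independent of the gains. The pair $(R_1,R_2)$ is achievable if there are codes of length $n\to\infty$ whose error probability at the legitimate receiver vanishes and for which
\begin{align}
\max_{1\leq j\leq J}\ \frac1n I(W_1,W_2;\Z_j^n|\Omega^n)\to0. \label{eq:secrecy}
\end{align}
The sum s.d.o.f.~$d_s$ is the supremum of $d_1+d_2$, where $d_i=\lim_{P\to\infty}R_i/(\frac12\log P)$ and $(R_1,R_2)$ is achievable at power $P$. The number $J$ is held fixed in these limits. When $K\geq2N$, one eavesdropper already forces $d_s=0$ \cite{MU}, so we assume $1\leq K<2N$ throughout.

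\section{Main Result}
The answer depends on a closed set $\cK_J\subset[0,2]$ of antenna ratios. Let $\cK_1=\{0,1,2\}$. For $J\geq2$, define
\begin{align}
\kappa_0=0,\qquad \kappa_{m+1}=\frac{2}{J(2-\kappa_m)}. \label{eq:kappa}
\end{align}
This sequence increases to $\kappa_*=1-\sqrt{1-2/J}$, the smaller root of $J\kappa(2-\kappa)=2$. Let
\begin{align}
\cK_J=\{\kappa_m: m\geq0\}\ \cup\ [\kappa_*,2-\kappa_*]\ \cup\ \{2-\kappa_m: m\geq0\}.
\end{align}
For example, $\cK_2$ consists of $1$ and the numbers $1\pm\frac1m$, $m\geq1$.

\begin{Theo}\label{theo}
Let $1\leq K<2N$ and $J\geq1$. Let $a$ be the largest element of $\cK_J$ that is at most $K/N$, and let $b$ be the smallest element of $\cK_J$ that is at least $K/N$. Then
\begin{align}
d_s=\min\left(\frac{2(2-a)N}{4-a},\ \frac{2(2N-K)}{4-b}\right)\label{eq:main}
\end{align}
for almost all fixed channel gains, and also for fading channel gains.
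\end{Theo}

Section \ref{sec:converse} proves the converse. Sections \ref{sec:fixed} and \ref{sec:fading} prove achievability for fixed and fading gains. The codes constructed there satisfy \eqref{eq:secrecy} even without the factor $\frac1n$. For $J=1$, the formula \eqref{eq:main} reduces to \eqref{eq:one}. The following corollary compares the two.

\begin{Cor}\label{cor}
In the setting of Theorem \ref{theo}, the following hold.
\begin{enumerate}
\item The bound \eqref{eq:universal} holds for every $J$. It is an equality if and only if $K/N\in\cK_J$, and in particular whenever $JK(2N-K)\geq2N^2$.
\item For $J\geq2$, we have $d_s=d_s^{(1)}$ if and only if $K\leq\frac{N}{2J}$, $K=N$, or $K\geq\frac{4JN}{2J+1}$.
\item We have $d_s\geq\frac34d_s^{(1)}$ for every $J$, with equality when $K=\frac43N$ and $J\geq2$.
\end{enumerate}
\end{Cor}

\begin{proof}
The first term in \eqref{eq:main} is strictly decreasing in $a$, and the second is strictly increasing in $b$. Both equal the right side of \eqref{eq:universal} at $a=b=K/N$. This gives the first claim.

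Let $J\geq2$. If $K<N$, then $b<1$, so $d_s<\frac23(2N-K)$. Thus $d_s=d_s^{(1)}$ exactly when $d_s=N$. This means $(a,b)=(0,\frac1J)$ and $K\leq\frac N{2J}$. If $K>N$, then $a>1$, so $d_s<\frac23N$. Thus $d_s=d_s^{(1)}$ exactly when $d_s=2N-K$. This means $(a,b)=(2-\frac1J,2)$ and $2N-K\leq\frac{2N}{2J+1}$. If $K=N$, then $a=b=1$. This gives the second claim.

The ratio of the right side of \eqref{eq:universal} to $d_s^{(1)}$ is monotone in $K/N$ between consecutive points of $0,\frac12,1,\frac43,2$. Its values or limits at these points are $1,\frac67,1,\frac34,1$. Since $\frac43\in\cK_J$ for all $J\geq2$, the third claim follows.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l|cccccc}
 & $K=1$ & $K=2$ & $K=3$ & $K=6$ & $K=8$ & $K=10$\\ \hline
$J=1$ \cite{MU} & $6$ & $6$ & $6$ & $4$ & $4$ & $2$\\
$J=2$ & $6$ & $40/7$ & $36/7$ & $4$ & $3$ & $2$\\
$J=3$ & $6$ & $60/11$ & $36/7$ & $4$ & $3$ & $12/7$\\
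$J\geq6$ & $132/23$ & $60/11$ & $36/7$ & $4$ & $3$ & $12/7$\\ \hline
Scheme of \cite{MU2} (fading) & $11/2$ & $5$ & $9/2$ & $3$ & $2$ & $1$
\end{tabular}
\caption{The sum s.d.o.f.~for $N=6$.}
\label{tab}
\end{table}

Table \ref{tab} gives some values. For fading gains and $K\leq N$, the last row is optimal against one eavesdropper whose gains are unknown \cite{MU2}. In that regime, one unknown eavesdropper therefore costs strictly more than any finite number of known ones, and the gap does not close as $J\to\infty$.

\section{Proof of the Converse}\label{sec:converse}
The two upper bounds in \eqref{eq:main} can be written as
\begin{align}
d_1+d_2\leq\frac{2\left((2-s)N+e\right)}{4-s},\qquad (s,e)\in\{(a,0),\ (b,\,bN-K)\}. \label{eq:both}
\end{align}
We first describe the structure of the eavesdropper channels, then derive an entropy inequality from it, and finally prove \eqref{eq:both}.

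\subsection{Structure of the Eavesdropper Channels}
A \emph{family of type $(p,k)$} is a collection $\A=(\A_{ij})$ of $k\times p$ matrices, with $i=1,2$ and $j=1,\ldots,J$. A \emph{product subspace} is a subspace $V=V_1\times V_2$ with $V_i\subseteq\mathbb{C}^p$. We call the family \emph{balanced} if
\begin{align}
\frac1J\sum_{j=1}^J\dim \A_jV\geq\frac{k}{2p}\dim V \quad\mbox{for every product subspace } V.\label{eq:balanced}
\end{align}
Taking $V=\mathbb{C}^{2p}$ shows that every $\A_j$ is then onto. The empty family of type $(0,0)$ is regarded as balanced.

The unbalanced complex families of a given type form a Zariski closed set. Indeed, this set is a finite union of projections of closed sets along products of Grassmannians, which are projective. Consequently, if one family of a given type is balanced, then so is almost every real family of that type.

If $a=b$, let $(N_a,K_a)=(N,K)$ and $(N_b,K_b)=(0,0)$. If $a<b$, define these numbers by
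\begin{align}
N_a+N_b=N,\qquad K_a+K_b=K,\qquad K_a=aN_a,\qquad K_b=bN_b.
\end{align}
In both cases the subscripts label the two parts, and $(b-a)N_a=bN-K$.

\begin{Lem}\label{lem:structure}
The numbers $N_a,K_a,N_b,K_b$ are integers. Almost every real family $\G$ of type $(N,K)$ has a unique factorization
\begin{align}
\G_{ij}=\begin{bmatrix}\I&\zero\\ \E_j&\I\end{bmatrix}
\begin{bmatrix}\A_{ij}&\C_{ij}\\ \zero&\B_{ij}\end{bmatrix}
\begin{bmatrix}\I&\zero\\ -\S_i&\I\end{bmatrix}\label{eq:factor}
\end{align}
into real matrices such that $\A$ and $\B$ are balanced, of types $(N_a,K_a)$ and $(N_b,K_b)$. The total number of entries of $\A,\B,\C,\S,\E$ equals the number of entries of $\G$.
\end{Lem}

\begin{proof}
When $a=b$, the lemma says only that almost every $\G$ is balanced. Put $\kappa=K/N$.

\emph{Step 1: the case $J\kappa(2-\kappa)\geq2$.} Suppose that $V$ violates \eqref{eq:balanced} for $\G$. Let $p_i=\dim V_i$ and $k_j=\dim\G_jV$, and let $p$ and $k$ be their averages, so that $k<\kappa p$. Choosing the subspaces $V_i$ and $\G_jV$ takes $\sum_ip_i(N-p_i)+\sum_jk_j(K-k_j)$ parameters. Each choice imposes $2pJ(K-k)$ independent linear conditions on $\G$. By concavity of $x(N-x)$ and $x(K-x)$, the families that admit such subspaces have codimension at least
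\begin{align}
J(K-k)(2p-k)-2p(N-p).
\end{align}
This is positive, because $K-k>\kappa(N-p)\geq0$ and $2p-k>(2-\kappa)p>0$. Hence a balanced family exists.

\emph{Step 2: the isolated points of $\cK_J$.} Call a real family of type $(p,k)$ \emph{tight} if
\begin{align}
\A_j\A_j^T=\I \mbox{ for all } j,\qquad \sum_j\A_{ij}^T\A_{ij}=\mu\I \mbox{ for } i=1,2,
\end{align}
for some $\mu$. Taking traces gives $\mu=Jk/(2p)$. A tight family is balanced: if $\mathbf{\Pi}$ is the orthogonal projection onto a product subspace $V$, then $\mathbf{\Pi}$ is block diagonal, and
\begin{align}
\sum_j\dim\A_jV\geq\sum_j\mathrm{tr}(\A_j\mathbf{\Pi}\A_j^T)=\mu\dim V.
\end{align}
Direct sums of copies of a tight family are tight. There are two further ways to produce tight families.
\begin{itemize}
\item Complete the rows of each $\A_j$ to an orthonormal basis. The new rows form matrices $\A_j'$ with $(\A_j')^T\A_j'=\I-\A_j^T\A_j$. They give a tight family of type $\sigma(p,k)=(p,2p-k)$.
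\item Suppose that $Jk>p$. For each $i$, stack the matrices $\mu^{-1/2}\A_{ij}$ vertically, and complete the columns to an orthonormal basis of $\mathbb{R}^{Jk}$. Cut the new columns into $J$ blocks $\A_{ij}'$ of $k$ rows. Then $\sum_j(\A_{ij}')^T\A_{ij}'=\I$ and $\A_j'(\A_j')^T=(2-\mu^{-1})\I$, where $\mu>\frac12$. Rescaling gives a tight family of type $\tau(p,k)=(Jk-p,k)$.
\end{itemize}
The type $\t_0=(1,0)$ trivially has a tight family. So does $\t_1=(J,1)$, with $\A_{ij}=\e_j^T/\sqrt2$, where $\e_j$ is the $j$th unit vector. For $J\geq2$, put $\t_{m+2}=\tau\sigma\t_m$. The map $\tau\sigma$ applies to any type with ratio $x=k/p<1$, and changes this ratio to $(2-x)/(J(2-x)-1)$. This is two steps of \eqref{eq:kappa}, so $\t_m$ has ratio $\kappa_m$ and $\sigma\t_m$ has ratio $2-\kappa_m$. For $J=1$, we use only $\t_0$, $\t_1$ and their images under $\sigma$.

Both $\sigma$ and $\tau$ have determinant $-1$, and $\t_2=(2J-1,2)$. It follows that $\det(\t_m,\t_{m+1})=1$ for all $m$. Thus $\{\t_m,\t_{m+1}\}$ and $\{\sigma\t_m,\sigma\t_{m+1}\}$ are bases of $\mathbb{Z}^2$. If $\kappa$ is an isolated point of $\cK_J$, then $(N,K)$ is an integer multiple of some $\t_m$ or $\sigma\t_m$, and the lemma follows. If $a<b$, then $(N_a,K_a)$ and $(N_b,K_b)$ are positive integer multiples of the two vectors of one such basis. So they are integer types, and both have balanced families.

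\emph{Step 3: the case $a<b$.} The definition of $\cK_J$ gives $Jb(2-a)=2$. Multiplying by $N_aN_b$, we get
\begin{align}
2N_aN_b+JK_aK_b=2JN_aK_b.
\end{align}
The left side counts the entries of $\S$ and $\E$, and the right side counts the zeros in the middle factors of \eqref{eq:factor}. Hence \eqref{eq:factor} is a polynomial map between complex spaces of equal dimension.

Consider its derivative at a point where $\A,\B$ are balanced and $\C,\S,\E$ vanish. A vector in the kernel of the derivative has zero components along $\A,\B,\C$. Its other components $\dot\S=\mathrm{diag}(\dot\S_1,\dot\S_2)$ and $\dot\E_j$ satisfy
\begin{align}
\dot\E_j\A_j=\B_j\dot\S\quad\mbox{for all } j.
\end{align}
Let $r$ be the rank of $\dot\S$, and let $\bar r$ be the average rank of the $\dot\E_j$. As $\A_j$ is onto, $\B_j$ maps the image of $\dot\S$ onto the image of $\dot\E_j$. So \eqref{eq:balanced} for $\B$ gives $\bar r\geq\frac b2r$. Also, $\A_j$ maps $\ker\dot\S$ into $\ker\dot\E_j$. So \eqref{eq:balanced} for $\A$ gives $K_a-\bar r\geq\frac a2(2N_a-r)$, that is, $\bar r\leq\frac a2r$. Therefore $r=\bar r=0$, and the derivative is invertible.

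The image of the set on which $\A,\B$ are balanced is thus a constructible set with nonempty interior. It contains a nonempty Zariski open set, and hence almost every real $\G$.

It remains to show that the factorization is unique over $\mathbb{C}$, since complex conjugation then shows that it is real. Let $V^*$ be the product of the graphs of $\S_1$ and $\S_2$. For a product subspace $V$, let $V'=V\cap V^*$, and let $V''$ be the image of $V$ modulo $V^*$. In the coordinates of \eqref{eq:factor}, we have $\dim\G_jV\geq\dim\A_jV'+\dim\B_jV''$. Hence
\begin{align}
\frac1J\sum_j\dim\G_jV\geq\frac a2\dim V+\frac{b-a}2\dim V''.
\end{align}
If $V$ is the product of graphs from a second factorization, then $\dim V=2N_a$ and $\dim\G_jV\leq aN_a$. This forces $V''=0$, so $V=V^*$. Thus $\S$ is unique. The space $\G_jV^*$ is the graph of $\E_j$, so $\E$ is unique, and then so are $\A,\B,\C$.
\end{proof}

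By uniqueness, the factors in \eqref{eq:factor} are semialgebraic, and therefore measurable, functions of $\G$.

\subsection{An Entropy Inequality}
We use the following special case of \cite[Theorems 3 and 4]{AJN}. If $\A$ is a real balanced family of type $(p,k)$ with $p\geq1$, then there is a finite constant $c(\A)$ such that
\begin{align}
\frac k{2p}\left(h(\D_1)+h(\D_2)\right)\leq\frac1J\sum_jh(\A_{1j}\D_1+\A_{2j}\D_2)+c(\A)\label{eq:ajn}
\end{align}
for all independent random vectors $\D_1,\D_2\in\mathbb{R}^p$ with bounded densities and finite second moments. The best constant is a supremum over Gaussian vectors, so it is lower semicontinuous in $\A$.

As in \cite{XU,MU}, we perturb the inputs. Since the gains are bounded, we can fix $\rho>0$ such that $\rho^2\|\H\|^2\leq\frac12$ and $\rho^2\|\G_j\|^2\leq\frac12$ always hold. Let $\tilde\X_i=\X_i+\tilde\N_i$, with independent $\tilde\N_i\sim\mathcal{N}(\zero,\rho^2\I)$.

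\begin{Lem}\label{lem:entropy}
There is a measurable function $c(\G)$, finite almost everywhere, with the following property. For all independent $\X_1,\X_2$ with finite second moments, and for both pairs $(s,e)$ in \eqref{eq:both},
\begin{align}
\frac s2h(\tilde\X)-\frac1J\sum_jh(\G_j\tilde\X)\leq\frac e2\log\left(1+E\|\tilde\X\|^2\right)+c(\G).
\end{align}
\end{Lem}

\begin{proof}
Apply the last factor in \eqref{eq:factor} to $\tilde\X_i$, and call the two parts of the result $\D_i\in\mathbb{R}^{N_a}$ and $\F_i\in\mathbb{R}^{N_b}$. The outer factors in \eqref{eq:factor} have determinant one. Therefore $h(\tilde\X)=h(\F)+h(\D|\F)$, and
\begin{align}
h(\G_j\tilde\X)=h(\A_j\D+\C_j\F,\ \B_j\F)\geq h(\B_j\F)+h(\A_j\D|\F).
\end{align}
The vectors $\F_1,\F_2$ are independent, and $\D_1,\D_2$ are independent given $\F$. Applying \eqref{eq:ajn} to both terms, with $c'=c(\A)+c(\B)$, gives
\begin{align}
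\frac1J\sum_jh(\G_j\tilde\X)+c'&\geq\frac a2h(\D|\F)+\frac b2h(\F)\\
&=\frac a2h(\tilde\X)+\frac{b-a}2h(\F)\label{eq:slopea}\\
&=\frac b2h(\tilde\X)-\frac{b-a}2h(\D|\F).\label{eq:slopeb}
\end{align}
When $a=b$, the terms involving $\B$ and $\F$ are absent. Because of the added noise, $h(\F)$ is bounded below by a constant, so \eqref{eq:slopea} handles $s=a$. The vector $\D$ consists of $2N_a$ entries of $\tilde\X$, so $h(\D|\F)$ is at most $N_a\log(1+E\|\tilde\X\|^2)$ plus a constant. Since $(b-a)N_a=bN-K$, the identity \eqref{eq:slopeb} handles $s=b$.
\end{proof}

\subsection{Proof of the Two Upper Bounds}
Let $P\geq1$, and let $n$ be large. All entropies below are conditioned on $\Omega^n$, and $c$ denotes constants that do not depend on $n$ or $P$. By the choice of $\rho$, we may represent the outputs as
\begin{align}
\Y=\H\tilde\X+\N_0',\qquad \Z_j=\G_j\tilde\X+\N_j',
\end{align}
where the Gaussian noises $\N_0',\N_j'$ have covariance matrices between $\frac12\I$ and $\I$. This changes neither the error probability nor any of the leakages.

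Fano's inequality, \eqref{eq:secrecy}, and the Markov chain $(W_1,W_2)\to\X^n\to\tilde\X^n\to(\Y^n,\Z_j^n)$ give the secrecy penalty bound
\begin{align}
n(R_1+R_2)&\leq I(W_1,W_2;\Y^n|\Z_j^n)+nc\\
&\leq I(\X^n;\tilde\X^n)-I(\X^n;\Z_j^n)+nc\\
&\leq h(\tilde\X^n)-h(\Z_j^n)+nc.\label{eq:penalty}
\end{align}
Put $\Y_i=\H_i\tilde\X_i+\N_0'$. The role of a helper bound is
\begin{align}
nR_1\leq I(\tilde\X_1^n;\Y^n)+nc=h(\Y^n)-h(\Y_2^n)+nc\leq\frac{nN}2\log P-h(\Y_2^n)+nc,\label{eq:helper}
\end{align}
and the same holds with the transmitters exchanged.

Given $(\Omega^n,\tilde\X^{t-1})$, the inputs $\X_1(t)$ and $\X_2(t)$ are independent. Let $x_i(t)$, $y_i(t)$ and $z_j(t)$ be the entropies of the conditional laws of $\tilde\X_i(t)$, $\Y_i(t)$ and $\Z_j(t)$. These are random variables, as is
\begin{align}
w(t)=\log\left(1+E\big[\|\tilde\X(t)\|^2\,\big|\,\Omega^n,\tilde\X^{t-1}\big]\right).
\end{align}
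By the chain rule, and because conditioning reduces entropy,
\begin{align}
h(\tilde\X^n)=\sum_tE[x_1(t)+x_2(t)],\quad h(\Y_i^n)\geq\sum_tE[y_i(t)],\quad h(\Z_j^n)\geq\sum_tE[z_j(t)].\label{eq:chain}
\end{align}
Dropping the noises $\N_0',\N_j'$ and using Lemma \ref{lem:entropy}, we have almost surely
\begin{align}
x_i(t)-y_i(t)&\leq-\log|\det\H_i(t)|,\label{eq:pt1}\\
\frac s2\left(x_1(t)+x_2(t)\right)-\frac1J\sum_jz_j(t)&\leq\frac e2w(t)+c(\G(t)).\label{eq:pt2}
\end{align}

Under fading, the channel-dependent terms on the right need not be integrable, so we truncate them. Fix $\eta>0$. Choose a threshold that is exceeded by one of $-\log|\det\H_i(t)|$ and $c(\G(t))$ only on an event $\mathcal{B}_t$ of probability at most $\eta$. For fixed gains, $\mathcal{B}_t$ can be taken to be empty. The noises bound $y_i(t)$ and $z_j(t)$ from below, so the left sides of \eqref{eq:pt1} and \eqref{eq:pt2} never exceed $Nw(t)+c$. Jensen's inequality gives
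\begin{align}
E[w(t)]\leq\log P+c,\qquad E[w(t)1_{\mathcal{B}_t}]\leq\eta\log P+c.
\end{align}

Let $\bar x=\frac1nh(\tilde\X^n)$. Averaging \eqref{eq:penalty} over $j$ and using \eqref{eq:chain} and \eqref{eq:pt2}, we obtain
\begin{align}
R_1+R_2\leq\left(1-\frac s2\right)\bar x+\left(\frac e2+N\eta\right)\log P+c.\label{eq:sum1}
\end{align}
Adding the two versions of \eqref{eq:helper} and using \eqref{eq:chain} and \eqref{eq:pt1}, we obtain
\begin{align}
R_1+R_2\leq-\bar x+(N+2N\eta)\log P+c.\label{eq:sum2}
\end{align}
Add $1-\frac s2\geq0$ times \eqref{eq:sum2} to \eqref{eq:sum1}, and divide by $\frac12\log P$. Letting $P\to\infty$ and then $\eta\to0$ yields
\begin{align}
\left(2-\frac s2\right)(d_1+d_2)\leq(2-s)N+e,
\end{align}
which is \eqref{eq:both}. The converse is proved.

\section{Achievable Scheme for Fixed Channel Gains}\label{sec:fixed}
We first explain the idea for $N=K=1$. Choose auxiliary numbers $\beta_1,\beta_2,\theta$, and write the legitimate gains as $h_i=\alpha_i+\beta_i\theta$. Let the information symbols $v_i$ and the jamming symbols $u_i$ lie in the field generated by the $\alpha_i$, the $\beta_i$ and all eavesdropper gains. The number $\theta$ is transcendental over this field. The transmitters send $v_1+h_2u_1$ and $v_2+h_1u_2$, and the receiver gets
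\begin{align}
h_1v_1+h_2v_2+h_1h_2(u_1+u_2).
\end{align}
This is a quadratic in $\theta$, and $h_1,h_2,h_1h_2$ form a basis of the quadratics. So two out of three dimensions carry information. Every eavesdropper gets a polynomial of degree one in $\theta$, and the two jamming symbols fill both of its dimensions.

In general, we have to choose the degrees and verify a rank condition. We do this next, and then convert the result into a code.

\subsection{Choice of the Signal Spaces}
Transmitter $i$ applies the precoder $\left[\begin{smallmatrix}\I&\zero\\ \S_i&\I\end{smallmatrix}\right]$ from Lemma \ref{lem:structure}. Let $\H_i'$ be $\H_i$ multiplied by this precoder. Up to an invertible map at eavesdropper $j$, the channel to that eavesdropper becomes the middle factor in \eqref{eq:factor}. We divide the coordinates into \emph{long} and \emph{short} ones.
\begin{enumerate}
\item If $4N_a-K_a>2N$, let $(N_L,K_L)=(0,0)$ and $(N_S,K_S)=(N_a,K_a)$. The last $N_b$ input coordinates are set to zero, so the last $K_b$ output coordinates carry no signal.
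\item Otherwise, let $(N_L,K_L)=(N_a,K_a)$ and $(N_S,K_S)=(N_b,K_b)$.
\end{enumerate}
Since $K<2N$, in both cases we have
\begin{align}
4N_L-K_L\leq2N<4(N_L+N_S)-K_L-K_S,\qquad K_L\leq2N_L,\qquad K_S\leq2N_S.\label{eq:ineqs}
\end{align}
After deleting the unused coordinates, we are left with legitimate matrices $\hat\H_i$ of size $N\times(N_L+N_S)$ and eavesdropper matrices $\hat\G_{ij}$ of size $(K_L+K_S)\times(N_L+N_S)$. The lower left $K_S\times N_L$ block of $\hat\G_{ij}$ is zero.

Define
\begin{align}
r_L=\lfloor K_L/2\rfloor,\qquad \nu=K_L-2r_L,\qquad r_S=2N_L+2N_S-N-r_L.
\end{align}
By \eqref{eq:ineqs}, the integer $2N_L-N$ is at most $r_L$, and $2r_S>K_S+\nu$. Thus $1\leq r_S\leq2N_S$. Again by \eqref{eq:ineqs}, we can choose integers $T>f\geq0$ and $g\geq0$ with
\begin{align}
\frac fT=\frac{2N-4N_L+K_L}{4N_S-K_S},\qquad 2r_Sg=\nu T+K_Sf.\label{eq:degrees}
\end{align}
Combining these two equations gives
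\begin{align}
2N_S(T-f)=r_S(T-g),\label{eq:dual}
\end{align}
and hence $g\leq f$.

Let $\cP_k$ be the space of polynomials in $\theta$ of degree less than $k$, with $\cP_0=\{0\}$. The signal spaces of a transmitter, the receiver, an eavesdropper and the jamming are, respectively,
\begin{align}
\cX=\cP_T^{N_L}\oplus\cP_f^{N_S},\quad \cY=\cP_T^N,\quad \cZ=\cP_T^{K_L}\oplus\cP_f^{K_S},\quad \cU=\cP_T^{r_L}\oplus\cP_g^{r_S}.
\end{align}
By \eqref{eq:degrees} and \eqref{eq:dual}, the number $q=\dim\cU$ satisfies
\begin{align}
q=\tfrac12\dim\cZ=2\dim\cX-NT.\label{eq:q}
\end{align}

We will achieve the sum s.d.o.f.
\begin{align}
N-\frac qT=N-\frac12\left(K_L+K_S\frac fT\right).\label{eq:target}
\end{align}
In the first case, this is $N-\frac{aN}{4-a}=\frac{2(2-a)N}{4-a}$. In the second case, using $K_a-bN_a=K-bN$, it is
\begin{align}
N-\frac{2K_a+bN-2bN_a}{4-b}=\frac{2(2N-K)}{4-b}.
\end{align}
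Either way, it equals one of the two upper bounds. Achieving \eqref{eq:target} therefore proves Theorem~\ref{theo}.

\subsection{The Rank Condition}
In this subsection, polynomials have real coefficients. A polynomial matrix between direct sums of spaces $\cP_k$ is \emph{admissible} if every entry that leads from a summand $\cP_k$ to a summand $\cP_{k'}$ has degree at most $k'-k$. In particular, the entry is zero if $k'<k$.

\begin{Lem}\label{lem:tiling}
Let $f_1,\ldots,f_k\geq\ell\geq1$ be integers with $f_1+\cdots+f_k=r\ell$. Cut $\{0,\ldots,r\ell-1\}$ into consecutive intervals $I_1,\ldots,I_k$ of lengths $f_1,\ldots,f_k$, and also into consecutive intervals $I_1',\ldots,I_r'$ of length $\ell$. Then there is an admissible bijection $\cP_\ell^r\to\bigoplus_p\cP_{f_p}$ whose $(p,l)$ entry is zero unless $I_p$ meets $I_l'$.
\end{Lem}

\begin{proof}
Denote the basis vector $\theta^s\e_p$ of the target by $\w_x$, where $x=\min I_p+s$. If $I_l'\subseteq I_p$, let column $l$ be $\theta^{\min I_l'-\min I_p}\e_p$. Its products with $1,\theta,\ldots,\theta^{\ell-1}$ are the vectors $\w_x$, $x\in I_l'$.

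Otherwise, $I_l'$ meets exactly two intervals $I_p$ and $I_{p+1}$. Let column $l$ be $\theta^{f_p-\ell}\e_p+\e_{p+1}$, and let $y=\min I_{p+1}$ be the cut point. The products are now $\w_{y-\ell+s}+\w_{y+s}$ for $0\leq s<\ell$. Exactly one of the two indices lies in $I_l'$. So these vectors can be indexed by $x\in I_l'$, as $\w_x+\w_{x+\ell}$ for $x<y$, and as $\w_x+\w_{x-\ell}$ for $x\geq y$.

The resulting linear map is the identity plus the adjacency matrix of a directed graph whose edges have the form $x\to x\pm\ell$. A directed cycle would contain a pair of edges $x\to x+\ell$ and $x+\ell\to x$. These come from two distinct cut points, both in $(x,x+\ell]$. This is impossible, as cut points are at least $\ell$ apart. Hence the adjacency matrix is nilpotent, and the map is bijective.
\end{proof}

The next lemma says that, for a suitable channel, the inputs fill the receiver's space and the aligned jamming signals fill an eavesdropper's space.

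\begin{Lem}\label{lem:rank}
There are admissible matrices $\H_1(\theta),\H_2(\theta):\cX\to\cY$ and constant block diagonal matrices $\hat\G_1,\hat\G_2:\cX\to\cZ$ for which the map
\begin{align}
\Psi(\x_1,\x_2,\x_1',\x_2')=\big(\H_1(\theta)\x_1-\H_2(\theta)\x_2,\ \H_1(\theta)\x_1'-\H_2(\theta)\x_2',\ \hat\G_1\x_1+\hat\G_2\x_2'\big)\label{eq:psi}
\end{align}
is a bijection from $\cX^4$ to $\cY^2\oplus\cZ$.
\end{Lem}

\begin{proof}
We first choose the jamming directions and then fit the legitimate channel to them. Let $\R_1,\R_2:\cU\to\cX$ be admissible, and stack them as $\R:\cU\to\cX^2$. For $s=0,1$, multiplication of row vectors by $\R$ defines a map
\begin{align}
\Lambda_s:\ \cP_s^{2N_L}\oplus\cP_{T-f+s}^{2N_S}\ \longrightarrow\ \cP_s^{r_L}\oplus\cP_{T-g+s}^{r_S},\qquad \y\mapsto\y\R,
\end{align}
where the long coordinates of the two transmitters are grouped together. We require that
\begin{itemize}
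\item[(i)] $[\hat\G_1\R_1\ \ \hat\G_2\R_2]:\cU^2\to\cZ$ is bijective;
\item[(ii)] $\Lambda_0$ is bijective and $\Lambda_1$ is onto.
\end{itemize}
Both conditions are Zariski open in the coefficients of $\R_i$ and $\hat\G_i$. It is therefore enough to satisfy them separately.

For (i), we construct an admissible bijection $[\M_1\ \M_2]:\cU^2\to\cZ$ in which each $\M_i$ has at most $N_L$ nonzero long rows and at most $N_S$ nonzero short rows. Then $\M_i=\hat\G_i\R_i$, where $\R_i$ lists these rows, padded with zero rows, and $\hat\G_i$ is a zero-one matrix.

Map the $2r_L$ long summands of $\cU^2$ identically onto $2r_L$ long summands of $\cZ$. If $g=0$, all remaining summands are zero by \eqref{eq:degrees}. If $g\geq1$, apply Lemma \ref{lem:tiling} with $\ell=g$ and $r=2r_S$ to the remaining summands of $\cZ$ in the following order: first $\lceil K_S/2\rceil$ short ones, then the remaining long one if $\nu=1$, then the other short ones. Give the first $r_S$ columns to $\M_1$ and the rest to $\M_2$. They correspond to the two halves of an interval of length $\nu T+K_Sf$. Each half meets at most $\lceil K_S/2\rceil$ short intervals. This is clear for $\nu=0$, and for $\nu=1$ it follows from
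\begin{align}
\lceil K_S/2\rceil f\leq\tfrac12(T+K_Sf)\leq\lceil K_S/2\rceil f+T.
\end{align}
Thus $\M_i$ has at most $\lceil K_S/2\rceil\leq N_S$ nonzero short rows, and at most $r_L+\nu=\lceil K_L/2\rceil\leq N_L$ nonzero long rows.

For (ii), take $\R$ block diagonal. Its long block is any constant $2N_L\times r_L$ matrix of rank $r_L$. Its short block is the transpose of an admissible bijection $\cP_{T-f}^{2N_S}\to\cP_{T-g}^{r_S}$. Such a bijection exists by Lemma \ref{lem:tiling} and \eqref{eq:dual}, and its entries have degree at most $f-g$, as required. Then $\Lambda_0$ is bijective. The map $\Lambda_1$ is onto because $\cP_{k+1}=\cP_k+\theta\cP_k$ for $k\geq1$.

Now fix matrices that satisfy both (i) and (ii). By \eqref{eq:dual}, the kernel of $\Lambda_1$ has dimension $2N_L+2N_S-r_L-r_S=N$. Let the rows of $\F(\theta)=[\H_1(\theta)\ \ {-\H_2(\theta)}]$ be a basis of this kernel. Then $\H_i(\theta)$ is admissible and $\F\R=\zero$. The matrix $\F(0)$ has rank $N$, since otherwise a nonzero element of $\ker\Lambda_1$ would be divisible by $\theta$, and the quotient would lie in $\ker\Lambda_0$. Also, $\R$ has full column rank over $\mathbb{R}(\theta)$, because $\Lambda_1$ is onto. Hence the columns of $\R$ span the kernel of $\F$ over $\mathbb{R}(\theta)$.

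Let $\x\in\cX^2$ satisfy $\F\x=\zero$. Then $\x=\R\u$ for a vector $\u$ of rational functions. For every $\y$ in the domain of $\Lambda_1$, we have $(\y\R)\u=\y\x\in\cP_T$. Choosing $\y\R=\e_p^T$ shows that $u_p\in\cP_T$. For a short coordinate $p$, choosing $\y\R=\theta^{T-g}\e_p^T$ then shows that $u_p\in\cP_g$. Thus $\u\in\cU$.

Consequently, an element of $\ker\Psi$ has the form $(\R\u,\R\u')$, with $\u,\u'\in\cU$ and $\hat\G_1\R_1\u+\hat\G_2\R_2\u'=\zero$. By (i), it is zero. The dimensions agree by \eqref{eq:q}, so $\Psi$ is bijective.
\end{proof}

\subsection{The Precoders}
We now regard all coefficients of the admissible matrices $\H_1(\theta),\H_2(\theta)$, and all entries of the $\hat\G_{ij}$ outside their zero blocks, as indeterminates. Call them $\xi=(\xi_1,\ldots,\xi_\Gamma)$, and take $\cX,\cY,\cZ$ over the field $\mathbb{Q}(\xi)$. Because of its zero block, $\hat\G_{ij}$ maps $\cX$ into $\cZ$.

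Let $\Psi_j$ be the map \eqref{eq:psi} formed with $\hat\G_{1j}$ and $\hat\G_{2j}$. Its determinant is an integer polynomial in $\xi$, which is nonzero by Lemma \ref{lem:rank}. So all of $\Psi_1,\ldots,\Psi_J$ are bijective over $\mathbb{Q}(\xi)$.

In particular, $[\H_1(\theta)\ \ {-\H_2(\theta)}]$ maps $\cX^2$ onto $\cY$, and its kernel has dimension $q$. Choose a basis of this kernel and clear denominators. This gives matrices $\Q_1,\Q_2$, each having $q$ columns in $\cX$ and entries in $\mathbb{Z}[\xi,\theta]$. Next choose matrices $\P_1,\P_2$ with $n_1$ and $n_2$ columns, $n_1+n_2=NT-q$, from the monomial basis of $\cX$. This can be done so that the following hold over $\mathbb{Q}(\xi)$.
\begin{itemize}
\item[(P1)] $\H_1(\theta)\Q_1=\H_2(\theta)\Q_2$.
\item[(P2)] The columns of $[\H_1(\theta)\P_1\ \ \H_2(\theta)\P_2]$ are linearly independent modulo the span of the columns of $\H_1(\theta)\Q_1$.
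\item[(P3)] For every $j$, the $2q$ columns of $[\hat\G_{1j}\Q_1\ \ \hat\G_{2j}\Q_2]$ are linearly independent.
\end{itemize}
Here (P2) can be arranged because the images of the monomials span $\cY$, and (P3) is the injectivity of $\Psi_j$.

We next assign real values to $\xi$ and $\theta$. Let $\xi^+$ be the part of $\xi$ that consists of the coefficients of positive powers of $\theta$ in the $\H_i(\theta)$. Given any real values of $\xi^+$ and $\theta$, choose the constant coefficients so that
\begin{align}
\H_i(\theta)=\hat\H_i,\qquad i=1,2,\label{eq:realize}
\end{align}
and give the entries of $\hat\G_{ij}$ their actual values. The map $(\hat\H,\hat\G,\xi^+,\theta)\mapsto(\xi,\theta)$ is a bijection that preserves Lebesgue measure.

By \cite[Theorem A]{KM}, applied to maps whose coordinates are distinct nonconstant monomials, almost every $(\xi,\theta)\in\mathbb{R}^{\Gamma+1}$ has the following property. For each set of $M$ monomials that includes $1$, there is $c_0>0$ such that
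\begin{align}
|F(\xi,\theta)|\geq c_0\|F\|^{-M}\label{eq:dioph}
\end{align}
for every nonzero integer combination $F$ of these monomials. Here $\|F\|$ is the largest absolute value of a coefficient.

By Fubini's theorem, we can fix $(\xi^+,\theta)$ once and for all so that \eqref{eq:dioph} holds for almost every $(\hat\H,\hat\G)$. The exceptional values of $(\H',\A,\B,\C,\S,\E)$ then form a null set. By Lemma \ref{lem:structure}, the original gains are obtained from these variables by a polynomial map between spaces of equal dimension. Such a map takes null sets to null sets. Hence \eqref{eq:dioph} holds for almost all channel gains.

\subsection{Signaling, Decodability and Secrecy}
Let $m$ and $\Delta$ be large integers. Transmitter $i$ has an information vector $\v_i$ of length $n_i$ and a jamming vector $\u_i$ of length $q$. Each entry of these vectors is a polynomial in $\xi$ of degree less than $m$ in each variable. All their coefficients are independent and uniform on $\{-\Delta,\ldots,\Delta\}$. Define the vectors of formal polynomials
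\begin{align}
\x_i&=\P_i\v_i+\Q_i\u_i\ \in\cX,\\
\y&=\H_1(\theta)\P_1\v_1+\H_2(\theta)\P_2\v_2+\H_1(\theta)\Q_1(\u_1+\u_2)\ \in\cY,\\
\z_j&=\hat\G_{1j}\x_1+\hat\G_{2j}\x_2\ \in\cZ.
\end{align}
There is an integer $D\geq1$, independent of $m$ and $\Delta$, such that their entries have degree less than $m+D$ in each variable of $\xi$, and integer coefficients of absolute value at most $D\Delta$. Set
\begin{align}
M=T(m+D)^\Gamma,\qquad \Delta=\left\lfloor P^{\frac1{2(M+2)}}\right\rfloor.
\end{align}
Transmitter $i$ evaluates $\x_i$ at the real point $(\xi,\theta)$, appends zeros in the unused coordinates, and sends
\begin{align}
\X_i=\frac{\gamma\sqrt P}{\Delta}\begin{bmatrix}\I&\zero\\ \S_i&\I\end{bmatrix}\x_i(\xi,\theta).\label{eq:input}
\end{align}
The number $\gamma>0$ is common to both transmitters and does not depend on $P$. It is chosen, as a function of the gains and of $m$, so that $\|\X_i\|^2\leq P$ always holds.

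By (P1) and \eqref{eq:realize}, the noiseless signal at the receiver is $\gamma\sqrt P\Delta^{-1}\y(\xi,\theta)$. Each entry of $\y$ is a combination of $M$ monomials. By \eqref{eq:dioph}, two distinct values of this polynomial entry produce points at distance at least
\begin{align}
\gamma c_0\sqrt P\,\Delta^{-1}(2D\Delta)^{-M}\geq\gamma c_0(2D)^{-M}\Delta,
\end{align}
which tends to infinity with $P$. Nearest-point decoding at each antenna therefore recovers the polynomial vector $\y$ with probability tending to one. By (P2), $\y$ determines $\v_1$ and $\v_2$. Fano's inequality gives
\begin{align}
I(\v_i;\Y)\geq n_im^\Gamma\log\Delta-o(\log P).\label{eq:decode}
\end{align}

The observation $\Z_j$ is a noisy function of $\z_j$. Since $\dim\cZ=2q$, the vector $\z_j$ takes at most $(2D\Delta+1)^{2q(m+D)^\Gamma}$ values. By (P3), given $(\v_1,\v_2)$, it is uniform on a set of $(2\Delta+1)^{2qm^\Gamma}$ values. Let $\lambda$ be the logarithm of the ratio of these two numbers, so that
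\begin{align}
\lambda=2q\left((m+D)^\Gamma-m^\Gamma\right)\log\Delta+O(1)\label{eq:leak}
\end{align}
as $P\to\infty$. The expectation of $1/p(\z_j)$ is the size of the support of $\z_j$. Hence, for every nonempty $\mathcal{A}\subseteq\{1,2\}$,
\begin{align}
E\left[\frac{p(\z_j|\v_{\mathcal{A}})}{p(\z_j)}\right]\leq(2\Delta+1)^{-2qm^\Gamma}E\left[\frac1{p(\z_j)}\right]\leq2^\lambda.\label{eq:ratio}
\end{align}

We finish with the usual random binning argument for multiple access channels; see, e.g., \cite{YA}. For each message, transmitter $i$ draws a bin of $\lceil2^{n(\lambda+1)}\rceil$ i.i.d.~codewords $\v_i^n$. It sends a uniformly chosen codeword from the bin, with a fresh $\u_i$ in every slot. The average error probability vanishes if
\begin{align}
R_i+\lambda+1<I(\v_i;\Y)\label{eq:rates}
\end{align}
for each $i$ with $n_i>0$, since the codebook rates then lie inside the multiple access region. A transmitter with $n_i=0$ has $R_i=0$ and only jams.

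For a given codebook, $I(W_1,W_2;\z_j^n)$ is at most the average divergence of the law of $\z_j^n$ given the messages from the i.i.d.~law. Condition on the two transmitted codewords and on $\z_j^n$, and apply Jensen's inequality to the other codewords in the two bins. The average leakage over codebooks is then at most
\begin{align}
E\log\left(1+\sum_{\mathcal{A}\neq\emptyset}2^{-n|\mathcal{A}|(\lambda+1)}\frac{p(\z_j^n|\v_{\mathcal{A}}^n)}{p(\z_j^n)}\right)\leq\log\left(1+3\cdot2^{-n}\right),\label{eq:strong}
\end{align}
where the last step uses Jensen's inequality and \eqref{eq:ratio}. As $J$ is finite, some sequence of codebooks makes the error probability and all $J$ leakages vanish together.

For large $m$ and $P$, the condition \eqref{eq:rates} allows a positive rate whenever $n_i>0$. From \eqref{eq:decode}, \eqref{eq:leak} and the choice of $\Delta$, we conclude that
\begin{align}
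d_s\geq\frac{(NT-q)m^\Gamma-4q\left((m+D)^\Gamma-m^\Gamma\right)}{T(m+D)^\Gamma+2}.\label{eq:final}
\end{align}
As $m\to\infty$, the right side tends to \eqref{eq:target}. This proves Theorem \ref{theo} for fixed gains.

\section{Achievable Scheme for Fading Channel Gains}\label{sec:fading}
The formal precoders $\P_i,\Q_i$ and the auxiliary numbers $(\xi^+,\theta)$ of Section \ref{sec:fixed} do not depend on the realization of the gains. In slot $t$, the transmitters compute $\S_i$, $\xi$ and $\gamma$ as measurable functions of $\Omega(t)$, and send \eqref{eq:input}. This uses only the current gains, and it meets the power constraint in every slot.

We obtain a memoryless multiple access channel from $(\v_1,\v_2)$ to $(\Y,\Omega)$. For almost every $\Omega$, the probability of decoding $(\v_1,\v_2)$ incorrectly from one slot tends to zero as $P\to\infty$. By bounded convergence, so does its average over $\Omega$. Hence \eqref{eq:decode} holds with $(\Y,\Omega)$ in place of $\Y$.

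The formal polynomials $\z_j^n$ and the messages are jointly independent of $\Omega^n$, and $\Z_j^n$ is a function of $\z_j^n$, $\Omega^n$ and the noise. Therefore
\begin{align}
I(W_1,W_2;\Z_j^n|\Omega^n)\leq I(W_1,W_2;\z_j^n),
\end{align}
and \eqref{eq:strong} applies unchanged. So \eqref{eq:final} holds under fading as well, which completes the proof of Theorem \ref{theo}.

\section{Conclusions}
We found the sum s.d.o.f.~of the two-user multiple access wiretap channel with $N$ antennas at each legitimate terminal and $J$ non-colluding eavesdroppers with $K$ antennas each, for generic known gains that are fixed or fading. The formula identifies all cases in which the value of \cite{MU} extends to several eavesdroppers. For $K<2N$, the sum s.d.o.f.~reaches the floor $\frac{2N(2N-K)}{4N-K}$ at a finite $J$, and this floor is at least three quarters of the single-eavesdropper value. The scheme needs exact knowledge of all gains, and our estimates are not uniform in $J$. We have not determined how the secrecy rate behaves when $J$ grows with $P$.

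\begin{thebibliography}{99}
\bibitem{MU} P.~Mukherjee and S.~Ulukus. Secure degrees of freedom of the multiple access wiretap channel with multiple antennas. arXiv:1604.03541, 2016.

\bibitem{MU2} P.~Mukherjee and S.~Ulukus. Secrecy in MIMO networks with no eavesdropper CSIT. arXiv:1610.03475, 2016.

\bibitem{XU} J.~Xie and S.~Ulukus. Secure degrees of freedom of one-hop wireless networks. \emph{IEEE Trans. Inf. Theory}, 60(6), 2014.

\bibitem{TY} E.~Tekin and A.~Yener. The Gaussian multiple access wire-tap channel. \emph{IEEE Trans. Inf. Theory}, 54(12), 2008.

\bibitem{HKY} X.~He, A.~Khisti, and A.~Yener. MIMO multiple access channel with an arbitrarily varying eavesdropper: Secrecy degrees of freedom. \emph{IEEE Trans. Inf. Theory}, 59(8), 2013.

\bibitem{Amir} M.~Amir, T.~Khattab, T.~Elfouly, and A.~Mohamed. Secure degrees of freedom of the MIMO multiple access channel with multiple unknown eavesdroppers. arXiv:1404.5007, 2014.

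\bibitem{LKPS} Y.~Liang, G.~Kramer, H.~V. Poor, and S.~Shamai. Compound wiretap channels. \emph{EURASIP J. Wireless Commun. Netw.}, 2009.

\bibitem{Khisti} A.~Khisti. Interference alignment for the multiantenna compound wiretap channel. \emph{IEEE Trans. Inf. Theory}, 57(5), 2011.

\bibitem{MGMK} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani. Real interference alignment: Exploiting the potential of single antenna systems. \emph{IEEE Trans. Inf. Theory}, 60(8), 2014.

\bibitem{AJN} V.~Anantharam, V.~Jog, and C.~Nair. Unifying the Brascamp--Lieb inequality and the entropy power inequality. \emph{IEEE Trans. Inf. Theory}, 68(12), 2022. Theorem numbers refer to arXiv:1901.06619.

\bibitem{KM} D.~Y. Kleinbock and G.~A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. \emph{Ann. of Math.}, 148(1), 1998.

\bibitem{Kac} V.~G. Kac. Infinite root systems, representations of graphs and invariant theory. \emph{Invent. Math.}, 56, 1980.

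\bibitem{Schofield} A.~Schofield. General representations of quivers. \emph{Proc. London Math. Soc.}, 65, 1992.

\bibitem{CD} C.~Chindris and H.~Derksen. The capacity of quiver representations and the Anantharam--Jog--Nair inequality. Preprint, 2023.

\bibitem{CFMWZ} P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang, and Z.~Zhou. Constructing tight fusion frames. \emph{Appl. Comput. Harmon. Anal.}, 30(2), 2011.

\bibitem{WGJ} C.~Wang, T.~Gou, and S.~A. Jafar. Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel. \emph{IEEE Trans. Inf. Theory}, 60(5), 2014.

\bibitem{Forney} G.~D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control}, 13(3), 1975.

\bibitem{YA} M.~H. Yassaee and M.~R. Aref. Multiple access wiretap channels with strong secrecy. In \emph{IEEE Information Theory Workshop}, 2010.
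\end{thebibliography}

\end{document}
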